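# Dynamic Choice over Menus with Random Costs: When Does Recall Pay?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each period, a decision maker carries a subset of $n$ costly tools and observes only their values. Value profiles are i.i.d. over time, with an unknown and arbitrary joint distribution. Gross rewards are monotone, submodular, and lie in $[0,1]$. Costs are known, but are drawn beforehand, independently, from densities on $[0,1]$ bounded by a fixed $\phi\ge 8$. I determine the minimax discounted loss relative to full information, averaged over costs. For an effective horizon $H=1/(1-\alpha)\ge3$, this loss is $\min\{H,\ nH^{1/3},\ n^2\log H+n\log^2H\}$, up to a factor $n^{o(1)}$. If discarded tools cannot be recalled, it is $\min\{H,\ nH^{1/3}\}$, up to such a factor. Thus, recall begins to matter at $H\approx n^3$. For fixed $n\ge2$, the loss with recall is asymptotic to $(n\phi/8)\log^2H$. The upper bounds are attained by prior-free heuristics. The lower bounds hold for a Bayesian facing binary, perfectly substitutable tools.

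*Keywords:* Multi-armed bandits, dependent arms, lower bounds, smoothed analysis

*JEL Classification Numbers:* C44, D81, D83

## 1 Introduction

### 1.1 Overview

A firm that wants to learn which team of experts to employ has two ways of finding out. It can put many candidates on the payroll at once, which reveals how every team among them would perform. Or it can try one team at a time, which is cheaper per period but requires rehiring, and there are exponentially many teams to try.

Francetich (2014) formulates this problem as a multi-armed bandit whose arms are bundles of "tools." His Proposition 4 concerns the convergence of the optimal average payoff to the full-information payoff as the discount factor $\alpha$ tends to 1. It is stated for a fixed finite-support prior and gives no rate. He also proposes eight prior-free heuristics, seven of which never recall a discarded tool. His evaluation closes with a call for a heuristic that drops poor tools quickly but can bring tools back.

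This paper asks how far these results can be improved. How fast can the full-information payoff be approached, uniformly over distributions? How much can any heuristic gain from recall?

To rule out ties between bundles, Francetich appeals to genericity in costs. I make this appeal quantitative: costs are drawn once, from densities bounded by $\phi$, and are then announced. Performance is averaged over costs, while the distribution of values is the least favorable one. For gross rewards in $[0,1]$, fixed $\phi\ge8$, and $H:=1/(1-\alpha)\ge3$, the smallest attainable discounted loss is as follows, up to a factor $n^{o(1)}$.

| Horizon | Without recall | With recall |
|---|---|---|
| $H\le n^{3/2}$ | $H$ | $H$ |
| $n^{3/2}\le H\le n^3$ | $nH^{1/3}$ | $nH^{1/3}$ |
| $H\ge n^3$ | $nH^{1/3}$ | $n^2\log H+n\log^2H$ |

In the first range, no strategy has a substantially better guarantee than carrying nothing. In the second, learning pays but recall adds little. In the third, recall turns polynomial growth in $H$ into polylogarithmic growth.

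The main construction hides a synergy among a few expensive tools behind an unknown pattern in many cheap ones. The expensive tools make searching costly, and the cheap tools make it slow. The matching upper bounds rest on a count of nearly optimal bundles under random costs.

### 1.2 Related literature

Francetich and Kreps (2020a,b) continue the study of heuristics for this problem through long-run results and simulations. I am not aware of earlier matching bounds on its loss in terms of both $n$ and $\alpha$.

For ordinary bandits with smooth priors, Lai (1987) identifies the squared-logarithmic rate of Bayes regret and its constant. Atsidakou et al. (2023) give finite-time upper bounds, involving either a sum over arms or the dimension of a linear model. Here, both the number of arms and that dimension are exponential in $n$. Proposition 6(a) adapts Lai's lower bound. What is new about the constant is that arbitrary dependence and nonlinear rewards do not raise it. The cube root in Proposition 6(b) is that of sequential tests for the sign of a mean (Chernoff, 1961).

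Kveton et al. (2015) obtain tight bounds for choosing subsets with additive rewards. Closer to this paper, Simchowitz et al. (2016) study bundles of a fixed size whose reward is a maximum of dependent values. They hide the best bundle by biasing a parity, and so force an essentially exhaustive search. I borrow their device. Since my decision maker can observe all tools at once, I combine it with a hidden rank-one signal, analyzed by the second-moment method as in Perry et al. (2018). Farias and Madan (2011) study bandits without recall when arms are independent.

Averaging over perturbed data is the method of smoothed analysis (Spielman and Teng, 2004). That random costs separate the best solution from the second best is the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006), which Proposition 1 extends. The heuristics employ successive elimination (Even-Dar et al., 2006) and an index of the kind used by Lai (1987) and Audibert and Bubeck (2009).

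### 1.3 Outline of the paper

Section 2 sets up the model, and Section 3 states the main results. Section 4 describes the heuristics behind the upper bounds. Section 5 gives the examples behind the lower bounds. Section 6 discusses what remains open. Proofs are collected in the Appendix.

## 2 Problem Formulation

There is a set $X$ of $n\ge2$ tools. Tool $x$ takes values in a finite set $V_x\subseteq\mathbb R_+$ containing 0. Value profiles $v_t\in V:=\prod_xV_x$ are drawn independently for $t=0,1,\dots$ from an unknown distribution $\mu$.

In period $t$, the decision maker chooses a bundle $a_t\subseteq X$, pays $c(a_t):=\sum_{x\in a_t}c_x$, and observes $v_{xt}$ for $x\in a_t$. Her gross reward is $W(\nu(a_t,v_t))$, where $\nu(a,v)$ sets the coordinates outside $a$ to zero. The function $W:V\to[0,1]$ is non-decreasing and submodular, with $W(0)=0$. Under *total perfect substitution*, $W$ is the maximum.

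Before period 0, costs are drawn independently from densities on $[0,1]$ bounded by $\phi$. They are announced and remain fixed. The distribution $\mu$ does not depend on their realization. An *environment* consists of $V$, $W$, and the cost densities. Write
$$D:=n\phi,\qquad H:=\frac1{1-\alpha},$$
and assume $H\ge3$. Throughout, $C$ denotes a positive absolute constant that may change from line to line, and $\log_+:=\max\{\log,0\}$.

Let $r(a):=E^\mu[W(\nu(a,v))]-c(a)$, and let $a^*$ be its maximizer, which is almost surely unique. The *gap* of $a$ is $\Delta(a):=r(a^*)-r(a)$. A strategy $\sigma$ may be randomized and may depend on costs. Its *loss* is
$$L(\sigma,\mu,c):=E\Big[\sum_{t\ge0}\alpha^t\Delta(a_t)\Big].$$
Thus, $L/H$ is the shortfall in average payoff. Define
$$\mathcal L:=\sup_{\text{environments}}\ \inf_\sigma\ \sup_\mu\ E_c[L(\sigma,\mu,c)].$$
A strategy is *nested* if $a_{t+1}\subseteq a_t$ always. Define $\mathcal L^{\mathcal N}$ in the same way, with the infimum taken over nested strategies.

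Random costs limit the number of near ties. Let $F_\epsilon:=\{a:\Delta(a)\le\epsilon\}$, and let $d_\epsilon$ be the affine dimension of $F_\epsilon$, viewed as a subset of $\{0,1\}^n$.

**Proposition 1.** *For every $\mu$ and $\epsilon>0$, we have $\#F_\epsilon\le2^{d_\epsilon}$ and*
$$E_c[\#F_\epsilon]\le e^{4\sqrt{D\epsilon}}.$$
*Moreover, $E_c[d_\epsilon]\le2D\epsilon$, $E_c\binom{d_\epsilon}2\le8(D\epsilon)^2$, and $E_c\binom{d_\epsilon}3\le94(D\epsilon)^3$.*

## 3 Optimal Losses and Asymptotic Results

The first main result covers all horizons at once. Let
$$\Psi^{\mathcal N}:=\min\{H,\ DH^{1/3}\},\qquad\Psi:=\min\{\Psi^{\mathcal N},\ D^2\log H+D\log^2H\}.$$

**Proposition 2.** *Fix $\phi\ge8$. For all sufficiently large $n$ and all $H\ge3$,*
$$e^{-C\sqrt{\log D}}\le\frac{\mathcal L}{\Psi}\le C\log^2D,\qquad e^{-C\sqrt{\log D}}\le\frac{\mathcal L^{\mathcal N}}{\Psi^{\mathcal N}}\le C\log^2D.$$

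For a patient decision maker, the bounds can be sharpened.

**Proposition 3.** *Let $n\ge2$ and $\phi\ge8$. Then,*
$$\lim_{\alpha\to1}\frac{\mathcal L}{\log^2H}=\frac{n\phi}8.$$
*If $H\ge D^4$, then $DH^{1/3}/C\le\mathcal L^{\mathcal N}\le CDH^{1/3}$.*

The best uniform rate of convergence of average payoffs is therefore $\frac{n\phi}{8}(1-\alpha)\log^2(1-\alpha)$. Francetich's seven nested heuristics cannot improve on the order $n\phi(1-\alpha)^{2/3}$. This is so however their parameters and revision dates are chosen, even if they are chosen endogenously.

## 4 Shortlist Heuristics

The heuristics maintain a shortlist of bundles, starting from $A_0:=\{a:c(a)\le1\}$. In round $j=0,1,\dots$, set
$$\epsilon_j:=2^{1-j},\qquad\ell_j:=\big\lceil32\epsilon_j^{-2}\log(2H\,\#A_j)\big\rceil.$$
The decision maker collects $\ell_j$ fresh observations of the net reward of each bundle in $A_j$. In a *joint* round, she carries the union of $A_j$ for $\ell_j$ periods. In a *separate* round, she carries each member of $A_j$ for $\ell_j$ periods. The next shortlist consists of the bundles whose sample average is within $\epsilon_j/4$ of the highest.

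**Early-commitment heuristic.** *Run joint rounds while $\epsilon_j>DH^{-2/3}$. Then keep any shortlisted bundle forever.*

The next two heuristics run rounds while $\#A_j\ge3$ and $\epsilon_j>1/H$. If exactly two bundles remain, these *finalists* are compared as described below. Otherwise, any remaining bundle is kept forever.

**Probation heuristic.** *Use only joint rounds. Let $K:=\lceil\log_2H^{1/3}\rceil$, and carry the union of the finalists. After $4^i$ such periods, for $i=0,\dots,K$, check whether their average net rewards over these periods differ by at least $(K-i)2^{-i}$. The first time they do, keep the leader forever.*

**Recall heuristic.** *Fix $\eta\in(0,1/8]$. Use joint rounds when $\#A_j\ge5$, and separate rounds otherwise. Thereafter, carry each period a finalist with the highest index. A finalist that has been carried $s$ times in this last stage has index $+\infty$ if $s=0$. Otherwise, its index is its average score plus*
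$$B(s):=\sqrt{\frac{(1+\eta)\log_+(H/s)}{2s}}.$$
*The score is the net reward, unless one finalist contains the other. In that case, the score of the larger is its net reward minus that of the smaller, and the score and index of the smaller are always 0.*

The first two heuristics are nested. A firm following the third keeps an expert on staff as long as she belongs to some team that might be the best. It starts rehiring only when at most four teams remain.

**Proposition 4.** *In every environment and for every $\mu$, the cost-averaged loss is at most:*

*(a) $CDH^{1/3}\log H$ under early commitment, provided that $H\le D^3$;*

*(b) $C(DH^{1/3}+D^2\log^2H)$ under probation;*

*(c) $(1+C\eta)\frac D8\log^2H+C\eta^{-3}D^2\log H$ under recall.*

These bounds require neither submodularity nor $\phi\ge8$.

## 5 Evaluating Heuristics: Lower Bounds

Both examples below have $\phi\ge8$, values in $\{0,1\}$, and total perfect substitution. The *Bayes loss* of a strategy is its loss averaged over costs and over the stated prior. A lower bound on the Bayes loss is also a lower bound on the worst case.

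**Example 1.** Let $k:=\lceil\sqrt{2\log_2D}\rceil$. Take $n$ large enough that $k\ge15$ and $3\phi\le4^k\le\sqrt D$. Let $m$ be a power of 2 with $2^k\le m\le2^{-k}\sqrt D$, and set
$$\epsilon:=\frac{64km^2}D,\qquad\delta:=2^{k+4}\epsilon.$$
Then, $\delta\le k2^{10-k}\le1/2$ and $m^2\le n/3$.

Divide $X$ into *senior* and *junior* tools, at least $n/3$ of each. As evenly as possible, split the seniors into $m^2$ classes and the juniors into $m$ classes. Tools in the same class always have the same value. The cost of a tool is a base cost plus an independent surcharge, uniform on $[0,1/\phi]$. The base cost is $\frac58 2^{-k}$ for seniors and $2^{-k-2}/m$ for juniors.

Under $\mu_0$, the values of the senior classes are independent fair coins. Independently, with probability $3/4$, all juniors have value 0. Otherwise, two junior classes $I,I'$ are drawn uniformly with replacement, and only these have value 1.

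Let $S$ be a set of $k$ senior classes, and let $\zeta\in\{-1,1\}^m$. Define $\chi_S$ to be $1$ if an even number of classes in $S$ have value 1, and $-1$ otherwise. Define $\xi_\zeta:=\zeta_I\zeta_{I'}$ if junior classes are drawn, and $\xi_\zeta:=0$ otherwise. The distribution $\mu_{S,\zeta}$ has density
$$1-\delta\chi_S\xi_\zeta$$
with respect to $\mu_0$. The prior puts probability $1/2$ on $\mu_0$ and spreads the rest uniformly over the pairs $(S,\zeta)$.

**Proposition 5.** *For each $H\ge3$, there is a choice of $m$ in Example 1 such that every strategy has Bayes loss at least*
$$e^{-C\sqrt{\log D}}\min\{H,\ DH^{1/3},\ D^2\log H\}.$$

To see where the exponents come from, ignore factors that depend only on $k$. Watching all senior classes costs about $m^2$ per period. Detecting the synergy takes about $m/\delta^2$ periods, because $\zeta$ is unknown. Searching thus costs about $D^2/m$, while missing the synergy costs about $m^2H/D$. The two are equal at $m=DH^{-1/3}$.

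**Example 2.** Fix $\eta\in(0,1/16]$, and let $w:=\eta/D$. Costs are uniform on $[\frac5{16},\frac5{16}+\frac1\phi]$. Tool values are independent, with means $p_x$. Under the prior, the $p_x$ are independent and uniform on $[\frac12,\frac12+w]$.

**Proposition 6.** *In Example 2:*

*(a) Every strategy has Bayes loss at least*
$$(1-9\eta)\frac D8\log_+^2\Big(\frac{\eta^7H}{16D^2\log H}\Big).$$

*(b) If $\eta=1/16$ and $H\ge D^3$, every nested strategy has Bayes loss at least $DH^{1/3}/C$.*

*Up to an arbitrarily small error, the same bounds hold for a prior with finite support.*

## 6 Remaining Work and Conclusion

With random costs, the loss from learning among $2^n$ dependent bundles is polynomial in $n$. Once $H\ge n^3$, it is at least nearly quadratic, even for a Bayesian who solves her dynamic program exactly. The same horizon marks the point at which recall starts to improve the guarantee.

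Two limitations remain. First, Proposition 2 identifies exponents: its bounds differ by a subpolynomial factor, and Example 1 requires a very large $n$. Second, the heuristics may evaluate exponentially many bundles from their data. The bounds concern the cost of information and leave the cost of computation open.

## Appendix

**Proof of Proposition 1.** Fix $S\subseteq X$ with $\#S=k$, and condition on the costs outside $S$. For $s\subseteq S$, the number
$$M_s:=\max\{r(a)+c(s):a\cap S=s\}$$
does not depend on the costs $c_S$ of the tools in $S$. Call $s$ a *trace* if $s=a\cap S$ for some $a\in F_\epsilon$. In that case, $M_s-c(s)\in[r(a^*)-\epsilon,r(a^*)]$. Any two traces therefore satisfy
$$|M_s-M_{s'}-c(s)+c(s')|\le\epsilon.\tag{1}$$

Say that $S$ is *shattered* if all its subsets are traces. Suppose that this happens at both $c_S$ and $c_S'$. Apply (1) at both points, with $s=\{x\in S:c_x>c'_x\}$ and $s'=S\setminus s$, to get $\|c_S-c'_S\|_1\le2\epsilon$. An $\ell_1$-ball of this radius has volume $(4\epsilon)^k/k!$, so $S$ is shattered with probability at most $(4\phi\epsilon)^k/k!$. By the lemma of Pajor (1985), a family of subsets of a finite set shatters at least as many sets as it has members. Hence,
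$$E_c[\#F_\epsilon]\le\sum_{k\ge0}\frac{(4D\epsilon)^k}{(k!)^2}\le\Big(\sum_{k\ge0}\frac{(2\sqrt{D\epsilon})^k}{k!}\Big)^2=e^{4\sqrt{D\epsilon}}.$$

Next, say that $S$ is *spanned* if it has $k+1$ affinely independent traces. For each choice of these traces, (1) confines $c_S$ to a parallelepiped. Its volume is at most $(2\epsilon)^k$, since a nonsingular integer matrix has determinant at least 1 in absolute value. Thus, $S$ is spanned with probability at most $\binom{2^k}{k+1}(2\phi\epsilon)^k$.

The affine hull of $F_\epsilon$ projects bijectively onto some $d_\epsilon$ coordinates. This gives $\#F_\epsilon\le2^{d_\epsilon}$. Every subset of these coordinates is spanned, so
$$E_c\binom{d_\epsilon}k\le\binom nk\binom{2^k}{k+1}(2\phi\epsilon)^k.$$
Take $k=1,2,3$. □

Let $\Gamma$ and $\Gamma'$ be the gaps of the second-best and third-best bundles. Proposition 1 gives $P(\Gamma\le\epsilon)\le2D\epsilon$ and $P(\Gamma'\le\epsilon)\le8(D\epsilon)^2$. Integrating over level sets, we get, for every non-increasing $h\ge0$,
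$$E_c[h(\Gamma)]\le2D\int_0^\infty h(g)\,dg,\qquad E_c[1/\Gamma']\le6D.\tag{2}$$

I use the maximal form of the inequality of Hoeffding (1963). If $Y_s$ are partial sums of independent centered variables, each confined to an interval of length $R$, then $P(\max_{s\le u}Y_s\ge y)\le e^{-2y^2/(uR^2)}$ for $y\ge0$.

In Lemmas 1 and 2, the finalists are $a^*$ and $b$, with $c(b)\le1$ and $g:=\Delta(b)\in(0,2]$.

**Lemma 1.** *The last stage of probation loses at most $1+h(g)$, where $h\ge0$ is non-increasing, depends only on $H$, and satisfies $\int_0^\infty h\le CH^{1/3}$.*

*Proof.* Let $y_i:=(K-i)2^{-i}$. Check $i$ selects $b$ with probability at most
$$e^{-4^i(g+y_i)^2/2}\le e^{-(K-i)^2/2}e^{-4^ig^2/2},$$
and this error loses at most $Hg$. The stage continues past check $i$ with probability at most $e^{-4^i(g-y_i)_+^2/2}$. Continuing to the next check loses at most $4^{i+1}$, since monotonicity gives $\Delta(a^*\cup b)\le1$. As $ge^{-4^ig^2/4}\le2^{-i}$, we may take
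$$h(g):=\sum_{i=0}^K\Big[H2^{-i}e^{-(K-i)^2/2}e^{-4^ig^2/4}+4^{i+1}e^{-4^i(g-y_i)_+^2/2}\Big].$$
Its integral is at most
$$C\sum_{i=0}^K\big[H4^{-i}e^{-(K-i)^2/2}+2^i(K-i+1)\big]\le C(H4^{-K}+2^K)\le CH^{1/3}.\qquad\square$$

Let $\psi(g):=\log_+(Hg^2)/(2g)$ on $(0,2]$, and let $\psi:=0$ elsewhere.

**Lemma 2.** *The last stage of the recall heuristic loses at most*
$$(1+C\eta)\psi(g)\mathbf 1\{b\not\subseteq a^*\}+C\eta^{-3}\min\{1/g,\sqrt H\}.$$

*Proof.* The scores of each finalist lie in an interval of length 1; when one finalist contains the other, this uses monotonicity. The two mean scores differ by $g$.

Let $O_z$ be the event that the index of $a^*$ is ever at least $z$ below its mean score, and put $q:=1+\eta$. Suppose that this happens after $s\in[u/q,u]$ observations. The total score then falls short of its mean by at least $\sqrt{u\log_+(H/u)/2}+uz/q$. This has probability at most $(u/H)e^{-2uz^2/q^2}$. Summing over $u=q,q^2,\dots$ gives
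$$P(O_z)\le\frac q{\eta H}\int_0^\infty e^{-2uz^2/q^2}du\le\frac1{\eta Hz^2}.$$

The loss never exceeds $Hg$, which settles the case $g\le H^{-1/2}$. If $b\subseteq a^*$, then $b$ is carried only on $O_g$, and the loss is at most $1/(\eta g)$.

Otherwise, $O_{\eta g}$ contributes at most $1/(\eta^3g)$. Outside this event, $b$ is carried only when its index exceeds its mean score by $(1-\eta)g$. We have $B(s)\le(1-2\eta)g$ whenever
$$s\ge s_0:=g^{-2}\max\Big\{1,\frac{q\log_+(Hg^2)}{2(1-2\eta)^2}\Big\}.$$
For such $s$, the average score of $b$ must exceed its mean by $\eta g$. The remaining loss is therefore at most
$$g\Big(1+s_0+\sum_{s\ge1}e^{-2s\eta^2g^2}\Big)\le(1+C\eta)\psi(g)+\frac C{\eta^2g}.\qquad\square$$

**Proof of Proposition 4.** Call round $j$ *accurate* if all its estimates are within $\epsilon_j/8$ of their means. Given the past, this fails with probability at most $1/H$. There are at most $C\log H$ rounds, and all gaps are at most $n+1$. The event that some round is inaccurate thus contributes at most $CD\log H$.

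Initially, $a^*\in A_0\subseteq F_2$. Accurate rounds preserve the property $a^*\in A_j\subseteq F_{\epsilon_j}$, which I assume from now on.

Consider a joint round, and write $\epsilon:=\epsilon_j$ and $u:=D\epsilon$. Choose an affine basis of $A_j$ that contains $a^*$. A tool absent from all members of the basis is absent from all members of $A_j$. The union of $A_j$ is therefore the union of $a^*$ and at most $d_\epsilon$ other bundles, each costing at most 1. By monotonicity, its gap is at most $d_\epsilon$. The round loses at most
$$CD^2u^{-2}d_\epsilon(\log H+\log\#F_\epsilon).\tag{3}$$

If $u\ge1$, Proposition 1 gives $E_c[d_\epsilon^2]\le18u^2$. It also gives $P(\log\#F_\epsilon\ge4\sqrt u+y)\le e^{-y}$, so that $E_c[\log^2\#F_\epsilon]\le Cu$. Apply the Cauchy–Schwarz inequality to (3).

If $u<1$, use $\log\#F_\epsilon\le d_\epsilon$. When $\#A_j\ge3$, we have $d_\epsilon\ge2$ and $d_\epsilon^2\le4\binom{d_\epsilon}2$. When $\#A_j\ge5$, we have $d_\epsilon\ge3$ and $d_\epsilon^2\le9\binom{d_\epsilon}3$.

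The expected loss from a joint round $j$ is thus at most
$$CD^2\log H\times\begin{cases}u^{-1/2}&\text{if }u\ge1,\\1&\text{if }u<1,\text{ under probation},\\u&\text{if }u<1,\text{ under recall}.\end{cases}\tag{4}$$

(a) Every round has $u>D^2H^{-2/3}\ge1$. The bounds (4) form a geometric series with sum at most $CDH^{1/3}\log H$. The commitment loses at most $H\cdot DH^{-2/3}$.

(b) The rounds lose at most $CD^2\log^2H$. If there is no pair of finalists, the bundle kept loses at most 1. Otherwise, apply Lemma 1 and (2), noting that $g\ge\Gamma$.

(c) By (4), the joint rounds lose at most $CD^2\log H$ in total. A separate round loses at most $CDu^{-1}\log H$ and requires $\Gamma'\le\epsilon$, which has probability at most $\min\{1,8u^2\}$. Separate rounds therefore lose at most $CD\log H$ in total. The case with no pair of finalists is as in (b).

Since $\Gamma\le g\le2$, the second term in Lemma 2 contributes at most $C\eta^{-3}D\log H$, by (2). On the event $g\ge\Gamma'$, the first term is at most $C\log H/\Gamma'$ and contributes at most $CD\log H$.

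In the remaining case, $b$ is the second-best bundle and contains some $x\notin a^*$. Then, $b$ is the best bundle with $x$, and $a^*$ is the best without it. So $g=c_x-\theta_x$, where $\theta_x:=M_{\{x\}}-M_\emptyset$ is computed for $S=\{x\}$ and does not depend on $c_x$. This case contributes at most $1+C\eta$ times
$$\sum_xE_c[\psi(c_x-\theta_x)]\le D\int_0^2\psi(g)\,dg=\frac D8\log^2(4H).\qquad\square$$

For the lower bounds, let play end after each period with probability $1-\alpha$, independently of everything else. Let $T$ be the last period. Then,
$$L=E\sum_{t\le T}\Delta(a_t)=H\,E[\Delta(a_T)].$$
Likewise, the expected number of periods spent in a family $Q$ of bundles is $HP(a_T\in Q)$.

The next lemma is the standard change-of-measure inequality (Kaufmann et al., 2016, Lemma 1), combined with two standard bounds on binary relative entropy.

**Lemma 3.** *Fix costs and a strategy, and let $P,P'$ be the laws of play under $\mu,\mu'$. Suppose that the relative entropy of a period's observation under $\mu$ with respect to $\mu'$ is at most $\kappa$ for bundles in $Q$, and is zero for all others. Let $\tau\le T+1$ be a stopping time, and let $O$ be an event determined before any values of period $\tau$ are seen. With $N:=E^\mu\#\{t<\tau:a_t\in Q\}$,*
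$$\kappa N\ge(1-P(O))\log\frac1{P'(O^c)}-\log2,\qquad P(O)+P'(O^c)\ge\tfrac12e^{-\kappa N}.$$

**Proof of Proposition 5.** Say that a bundle *covers* $S$ if it meets every class in $S$. If it does not, its observations have the same law under $\mu_{S,\zeta}$ as under $\mu_0$, because $\chi_S$ averages to zero over a missing class.

*Step 1: Rewards.* Suppose that a bundle meets $i$ senior classes and misses the set $U$ of junior classes. Let $z:=\#U/m$. Under $\mu_0$, its expected gross reward is $1-2^{-i}(3+z^2)/4$. Its expected net reward is at most
$$R(i,z):=1-2^{-i}\frac{3+z^2}4-\frac58\,2^{-k}i-2^{-k-2}(1-z).$$
The increment $R(i,z)-R(i-1,z)$ is positive for $i\le k$, and is at most $-2^{-k-3}$ for $i>k$. It follows that $R$ is maximized at $(k,1/2)$.

Under $\mu_{S,\zeta}$, a bundle that covers $S$ earns, in addition,
$$\delta2^{-i-2}\Big(\frac1m\sum_{l\in U}\zeta_l\Big)^2.$$
Some $m/2$ junior classes share a sign. Taking these as $U$, with $i=k$, makes the addition equal to $\epsilon$.

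Let $Y_S$ be the sum of the smallest surcharges in each class of $S$ and in each junior class. If $Y_S\le\epsilon/2$, we conclude that every bundle that fails to cover $S$ has gap at least $\epsilon/2$ under $\mu_{S,\zeta}$, for every $\zeta$. The smallest of $l$ surcharges has mean $1/(\phi(l+1))$, so
$$E_c[Y_S]\le\frac{3(k+1)m^2}D\le\frac\epsilon{16}.$$

*Step 2: The cost of covering.* Here, $a^*$, $\Delta$, and $\Gamma$ refer to $\mu_0$. Let $\beta:=4^k/m^2\le1$. I claim that, if $\Gamma\ge1/(16D)$, every $a\ne a^*$ covers at most a fraction $\beta\Delta(a)$ of the sets $S$.

A bundle meeting $i>k$ senior classes covers at most a fraction $i/m^2$. Dropping all but $k$ of these classes shows that its gap is at least $(i-k)2^{-k-3}\ge i4^{-k}$.

A bundle meeting at most $k$ senior classes covers at most one set, out of $\binom{m^2}k\ge2^{k^2}\ge D^2$. For such an $a\ne a^*$, we have $D^{-2}\le16\Delta(a)/D\le\beta\Delta(a)$. This proves the claim. It also shows that $a^*$ covers at most one set.

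*Step 3: Fixing costs and $S$.* Fix a strategy, and let $\Lambda$ be twice its Bayes loss. Given $c$ and $S$, let $N_S$ be the expected number of periods covering $S$ under $\mu_0$. Let $L_S$ be the loss under $\mu_{S,\zeta}$, averaged over $\zeta$.

Draw $c$ from its distribution and $S$ uniformly. By Proposition 1, Steps 1 and 2, and Markov's inequality, each of the following events has probability at most $1/8$:

1. $\Gamma<1/(16D)$.
2. The bundle $a^*$ covers $S$.
3. Neither of the above occurs, and $N_S>8\beta\Lambda$.
4. $Y_S>\epsilon/2$.
5. $L_S>8\Lambda$.

Fix a pair $(c,S)$ outside all five events.

*Step 4: Slow detection.* Let $N:=\lfloor\min\{m/(2\delta^2),H/8\}\rfloor$. Compare $N$ independent profiles from $\mu_0$ with $N$ profiles from $\mu_{S,\zeta}$, where a single $\zeta$ is drawn uniformly. For independent uniform $\zeta,\zeta'$, let $\rho:=\frac1m\sum_l\zeta_l\zeta'_l$. Since $E^{\mu_0}[\xi_\zeta\xi_{\zeta'}]=\rho^2/4$, the second moment of the likelihood ratio is
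$$E(1+\delta^2\rho^2/4)^N\le Ee^{m\rho^2/8}=Ee^{G\sqrt m\rho/2}\le Ee^{G^2/8}=\sqrt{4/3}<\frac54.$$
Here, $G$ is an independent standard normal, and I used $\cosh y\le e^{y^2/2}$. By Cauchy–Schwarz, the two samples are within $1/4$ in total variation.

Generate play from two independent lists of profiles. Periods covering $S$ use successive entries of the first list, drawn from the true distribution. Other periods use the second list, always drawn from $\mu_0$. This gives the correct law of play.

Let $O$ be the event that at most $N$ periods cover $S$. It depends on the first list only through its first $N$ entries. Suppose that $N_S\le(N+1)/4$. Then, $O$ has probability at least $3/4$ under $\mu_0$, and hence at least $1/2$ under the mixture over $\zeta$. Also, $P(T+1\ge H/4)\ge3/4$. With probability at least $1/4$ under the mixture, at least $H/8$ periods fail to cover $S$. Step 1 then gives $L_S\ge\epsilon H/64$.

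Consequently, either $8\beta\Lambda>(N+1)/4$ or $8\Lambda\ge\epsilon H/64$. As $\beta,\epsilon\le1$,
$$\Lambda\ge\frac1C\min\Big\{\epsilon H,\frac m{\beta\delta^2}\Big\}\ge2^{-Ck}\min\Big\{\frac{m^2H}D,\frac{D^2}m\Big\}.$$
Let $m_0$ be the point of $[1,\sqrt D]$ closest to $DH^{-1/3}$. Some admissible $m$ is within a factor $2^{k+1}$ of $m_0$. This choice gives
$$\Lambda\ge2^{-Ck}\min\{H,\ DH^{1/3},\ D^2\}.$$
Since $k\le C\sqrt{\log D}$, this proves the proposition for $H\le D^4$, where $\log H\le2^{Ck}$.

*Step 5: Long horizons.* For $H>D^4$, take $m=2^k$, and fix $(c,S)$ as in Step 3. Choose $\zeta$ such that the loss under $\mu_{S,\zeta}$ is at most $8\Lambda$. The relative entropy of $\mu_0$ with respect to $\mu_{S,\zeta}$ is $-\frac18\log(1-\delta^2)\le\delta^2$. Apply Lemma 3 with $\tau=T+1$ to the event that $a_T$ covers $S$:
$$\frac12e^{-8\delta^2\Lambda}\le\frac{8\Lambda}H+\frac{16\Lambda}{\epsilon H}\le\frac{9D\Lambda}H.$$
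If $\Lambda\ge H^{2/3}$, then $\Lambda\ge D^2H^{1/6}\ge D^2(\log H)/6$. Otherwise,
$$8\delta^2\Lambda\ge\log(H^{1/12}/18)\ge(\log H)/24.$$
Since $\delta\le2^{Ck}/D$, both cases give $\Lambda\ge2^{-Ck}D^2\log H$. □

**Proof of Proposition 6.** Let $u_x:=p_x-c_x\ge1/16$. Adding a tool to a non-empty bundle raises its expected gross reward by at most $9/32$ and costs at least $10/32$. Thus, the optimum is a singleton, and every other size of bundle has gap at least $1/32$.

Let $g_x:=\max_{y\ne x}u_y-u_x$. Let $\Omega_x$ be the set of pairs $(p,c)$ at which $x$ is the second-best tool, $0<g_x\le\eta w/2$, and $p_x\le\frac12+(1-\eta)w$. These sets are disjoint, up to ties.

The law of $g_x$ restricted to $\Omega_x$ has density at least $(1-4\eta)\phi$ on $(0,\eta w/2)$. To see this, consider three conditions that do not involve $c_x$:

- $p_x\le\frac12+(1-\eta)w$. This fails with probability $\eta$.
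- The lowest cost among the other tools is at least $w$ above the bottom of the cost interval and at least $2w$ below its top. This fails with probability at most $(n+1)\phi w\le2\eta$.
- If $n\ge3$, the two highest $u_y$ with $y\ne x$ differ by more than $w$. This fails with probability at most $(n-1)\phi w\le\eta$.

Now, $g_x=c_x-\theta$, where $\theta$ does not depend on $c_x$ and is within $w$ of $\min_{y\ne x}c_y$. Given the three conditions, $g_x$ has density $\phi$ on $(0,w)$, and $x$ is second best there.

On $\Omega_x$, raise $p_x$ by $(1+\eta)g_x$. The new point remains in the support of the prior, and $x$ is now best by a margin of $\eta g_x$. With the other coordinates fixed, this map is affine in $p_x$, with slope $-\eta$. Its images for different $x$ are disjoint. Let $L$ and $L'$ be the losses before and after the change, and let $\bar L$ be the Bayes loss. Since $(p,c)$ is uniformly distributed, changing variables gives
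$$(1+\eta)\bar L\ge\sum_xE\big[(L+\eta^2L')\mathbf 1_{\Omega_x}\big].\tag{5}$$

Fix a point of $\Omega_x$, and write $g:=g_x$. Lemma 3 applies to the bundles containing $x$, with
$$\kappa=\frac{(1+\eta)^2g^2}{2(1/4-w^2)}\le2(1+3\eta)g^2.$$
Moreover, $L'\ge\eta gHP'(a_T\ne\{x\})$.

(a) Let $H':=\eta^3H/(4\log H)$. I claim that
$$L+\eta^2L'\ge(1-4\eta)\frac{\log_+(H'g^2)}{2g}.$$
This is immediate if $H'g^2\le1$ or if the left side is at least $(\log H)/g$. Otherwise, let $N:=HP(x\in a_T)$, so that $L\ge gN$. Then,
$$P(x\in a_T)\le\frac{\log H}{Hg^2}\le\eta,\qquad P'(x\notin a_T)\le\frac{L'}{\eta gH}\le\frac1{4H'g^2}.$$
Lemma 3 gives $\kappa N\ge(1-\eta)\log(H'g^2)$, and the claim follows. Insert it in (5), and use
$$\int_0^{\eta w/2}\frac{\log_+(H'g^2)}{2g}\,dg=\frac18\log_+^2\Big(\frac{H'\eta^2w^2}4\Big),\qquad\frac{(1-4\eta)^2}{1+\eta}\ge1-9\eta.$$

(b) Let $\tau$ be the first period with at most one tool, or $T+1$ if there is none. Let $O:=\{\tau\le T,\ a_\tau=\{x\}\}$. We have $L\ge E[\tau]/32$. Since choices are nested, $a_T\subseteq\{x\}$ on $O$, and $a_T\ne\{x\}$ outside $O$. Hence,
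$$L\ge gHP(O),\qquad L'\ge\eta gHP'(O^c).$$
Either $E[\tau]\ge g^{-2}$, or Lemma 3 gives $P(O)+P'(O^c)\ge e^{-3}/2$. In both cases,
$$L+\eta^2L'\ge\min\{g^{-2},Hg\}/C.$$
Integrate in (5) over $g\le\eta^2H^{-1/3}/2$, a bound that is at most $\eta w/2$ because $H\ge D^3$. This gives $\bar L\ge DH^{1/3}/C$.

Finally, couple the value profiles under $p$ and $\tilde p$ so that they differ with probability at most $\|p-\tilde p\|_1$ each period. The corresponding losses differ by at most $CnH^2\|p-\tilde p\|_1$, for all strategies and costs. Rounding $p$ to a fine grid proves the last assertion. □

**Proof of Proposition 2.** Carrying nothing loses at most $H$. If $H\le D^3$, Proposition 4(a) gives $\mathcal L^{\mathcal N}\le CDH^{1/3}\log D$. If $H\ge D^3$, then $H^{-1/3}\log^2H\le9D^{-1}\log^2D$, and Proposition 4(b) gives $\mathcal L^{\mathcal N}\le CDH^{1/3}\log^2D$. Together with $\mathcal L\le\mathcal L^{\mathcal N}$ and Proposition 4(c), this proves the upper bounds.

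The lower bound on $\mathcal L^{\mathcal N}$ follows from Proposition 5 if $H\le D^3$, and from Proposition 6(b) otherwise. The lower bound on $\mathcal L$ follows from Proposition 5 if $\log H\le D$. If $\log H>D$ and $D$ is large, Proposition 6(a) with $\eta=1/16$ gives $\mathcal L\ge D\log^2H/C$, while $\Psi\le2D\log^2H$. □

**Proof of Proposition 3.** Divide the bounds in Propositions 4(c) and 6(a) by $\log^2H$. Let $H\to\infty$, and then let $\eta\to0$. The second assertion follows from Propositions 4(b) and 6(b), since $D\log^2H\le CH^{1/3}$ when $H\ge D^4$. □
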